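# On the duality gap in low-rank approximation of non-negative matrices

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Lagrange dual for the best non-negative rank-$r$ approximation of a non-negative matrix is known to be exact under a singular value condition. Here the duality gap is bounded without any such condition. In terms of the captured squared Frobenius-norm, the dual is off by a factor of at most $\min\{(1+t/\sqrt r)^2,\,3\sqrt r\}$, where the integer $t$ vanishes under the known condition. The order $\sqrt r$ is attained and, assuming the Small-Set Expansion Hypothesis, NP-hard to improve. In terms of the squared error, the dual is within a factor $3$ for $r=2$, whereas no such constant exists for any $r\ge3$.**

## I. INTRODUCTION

A truncated singular value decomposition (SVD) gives the best low-rank approximation of a matrix, but it may turn non-negative data into negative entries. Once non-negativity is imposed, the problem is strongly NP-hard already for rank two [9]. It is therefore usually treated by local methods (cf. [1], [8]), and computable bounds are needed to judge the outcome.

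Grussler and Rantzer [1] showed that the Lagrange dual of this problem is a semi-definite program (SDP), which is exact if two singular values at the dual optimum are distinct. This has since been extended to general convex constraints [2]. If the two singular values coincide, later work bounds the rank of the relaxed solution [2], [6], but not the duality gap of our problem.

In this work, the theorem of [1] is turned into a two-sided estimate that holds for every non-negative matrix and reduces to equality under the original condition (see Section IV). We also show that its worst-case order in the rank is sharp, and determine the ranks for which the dual gives the error up to a constant factor. Earlier work and limitations are discussed in Sections VI and VII, and an explicit example is given in Section VIII.

## II. PRELIMINARIES

We write $X\ge0$ or $X\in\mathbb R^{n\times m}_{\ge0}$ for entry-wise non-negativity, $|X|$ for the entry-wise absolute value, and $\langle X,Y\rangle=\operatorname{trace}(X^TY)$. The singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are padded with zeros. As in [1],
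$$\|X\|_r^2:=\sum_{i=1}^r\sigma_i^2(X)=\max_{P\in\mathscr F_r}\langle P,XX^T\rangle,$$
where $\mathscr F_r:=\{P:0\preceq P\preceq I,\ \operatorname{trace}(P)=r\}$. Thus $\|\cdot\|_1$ is the spectral norm. The nuclear norm is $\|\cdot\|_{1*}$, and $\|x\|$ is the Euclidean norm of a vector.

We use two standard facts. First, $\langle X,M\rangle\le\|X\|_r\|M\|_F$ if $\operatorname{rank}(M)\le r$. Second, by the Perron-Frobenius theorem, a non-negative matrix has an SVD whose leading term is non-negative.

*Lemma 1:* Every $Z\in\mathbb R^{n\times m}$ has a representation $z_{ij}=x_i^Ty_j$ with $x_i,y_j\in\mathbb R^{\operatorname{rank}(Z)}$ such that the vectors $a=(\|x_i\|)_i$ and $c=(\|y_j\|)_j$ fulfil
$$|Z|\le ac^T,\qquad \|a\|^2=\|c\|^2=\|Z\|_{1*}.$$

*Proof:* For a compact SVD $Z=U\Sigma V^T$, take the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$ and apply Cauchy-Schwarz. ■

## III. LOW-RANK APPROXIMATION

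Throughout, $N\in\mathbb R^{n\times m}_{\ge0}$ is non-zero and $1\le r<\min\{m,n\}$.

*Problem 1:* Determine
$$p_r:=\min_{M\ge0,\ \operatorname{rank}(M)\le r}\|N-M\|_F^2 .$$

The part of $\|N\|_F^2$ that an optimal approximation captures is $e_r:=\|N\|_F^2-p_r$. The corresponding dual quantities are
$$b_r:=\min_{D\ge0}\|N+D\|_r^2,\qquad d_r:=\|N\|_F^2-b_r .$$
The duality gap is $p_r-d_r=b_r-e_r$. The result to be improved reads as follows.

*Proposition 1 ([1, Theorem 1]):* It holds that $d_r\le p_r$. If a minimizer $D^*$ in $b_r$ fulfils $\sigma_r(N+D^*)\ne\sigma_{r+1}(N+D^*)$, then $d_r=p_r$, and the rank-$r$ truncated SVD of $N+D^*$ is the unique solution to Problem 1.

The function $\langle P,(N+D)(N+D)^T\rangle$ is convex in $D\ge0$ and linear in $P$ on the compact convex set $\mathscr F_r$. By the minimax theorem, every minimizer $D^*$ is part of a saddle point $(D^*,P^*)$. We define its *defect* by
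$$t:=r-\dim\ker(I-P^*)\in\{0,\dots,r\}.$$
By Lemma 2 below, $t$ is at most the number of $i\le r$ with $\sigma_i(N+D^*)=\sigma_{r+1}(N+D^*)$. In particular, the condition in Proposition 1 implies $t=0$.

## IV. MAIN RESULT

*Theorem 1:* Let $(D^*,P^*)$ be any saddle point, $t$ its defect and $A:=N+D^*$. Then

1. $e_r\le b_r\le\min\{(1+t/\sqrt r)^2,\ 3\sqrt r\}\,e_r$.
2. $0\le p_r-d_r\le 2t\,\sigma_1(A)\sigma_r(A)+t(t-1)\,\sigma_r^2(A)$.
3. $p_{r+1}\le(t+3)\,d_r$.
4. If $r=2$, then $d_2\le p_2\le3d_2$.

Moreover, $\|N\|_r^2\le3\sqrt r\,e_r$. As $r\to\infty$, the factor $3\sqrt r$ can be replaced by $(\tfrac34+o(1))\sqrt r$, uniformly in $N$.

For $t=0$, either of the first two assertions gives the equality in Proposition 1. None of the constants depends on the size of $N$.

Our sharpness result has a complexity-theoretic part, which relies on the following conjecture from [10], in the form stated in [11, Conjecture 1.1].

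*Small-Set Expansion Hypothesis (SSEH):* For every $\zeta>0$ there is a $\delta>0$ such that it is NP-hard to distinguish the following cases for a regular graph with vertex set $X$.

- (Yes) Some set of $\delta|X|$ vertices has expansion at most $\zeta$.
- (No) Every non-empty set of at most $\delta|X|$ vertices has expansion at least $1-\zeta$.

The expansion of a set is the probability that one random-walk step from a uniformly chosen vertex of the set leaves it.

*Theorem 2:*

1. For every $r\ge3$ there is a symmetric doubly stochastic $N$ with $b_r=\|N\|_r^2\ge\frac18\sqrt r\,e_r$.
2. Under the SSEH, for every fixed $r\ge81$ it is NP-hard to approximate $e_r$ within a factor $\frac19\sqrt r$.
3. For every $r\ge3$, the ratio $p_r/d_r$ is unbounded over the $N\in\mathbb R^{(r+1)\times(r+2)}_{\ge0}$ with $d_r>0$.

Hence, the worst-case ratio $b_r/e_r$ is $\Theta(\sqrt r)$. Since there is no gap for $r=1$ by Perron-Frobenius, $p_r/d_r$ is bounded over all non-negative matrices if and only if $r\le2$. The third assertion of Theorem 2 is proved in Section VIII, and all others in the appendix.

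## V. EQUIVALENT REFORMULATIONS

### A. Gauge form

The feasible set of Problem 1 is a cone. Optimizing the scale of $M$ gives
$$\sqrt{e_r}=\max\{\langle N,M\rangle: M\ge0,\ \operatorname{rank}(M)\le r,\ \|M\|_F\le1\}.\tag{1}$$
Consequently, every non-zero feasible $M$, random or not, fulfils
$$e_r\ge\frac{(\mathbb E\langle N,M\rangle)^2}{\mathbb E\|M\|_F^2}.\tag{2}$$
The gauge dual in [1, Section V] is the convex relaxation of (1), with value $\sqrt{b_r}$.

### B. Saddle-point form

The next lemma is essentially [2, Theorem 2]. We prove it in the form that we need.

*Lemma 2:* Let $A=N+D^*$, $s:=\sigma_r(A)$ and $M^*:=P^*A$. Then
$$M^*\ge0,\qquad\langle N,M^*\rangle=b_r.$$
Further, there are an SVD $A=\sum_i\sigma_i(A)u_iv_i^T$ and numbers $1\ge\pi_1\ge\dots\ge\pi_n\ge0$ such that $P^*=\sum_i\pi_iu_iu_i^T$. Here $\pi_i=1$ if $\sigma_i(A)>s$, and $\pi_i=0$ if $\sigma_i(A)<s$.

*Proof:* Optimality in $D$ gives $P^*A\ge0$ and $\langle P^*A,D^*\rangle=0$. Thus $\langle N,M^*\rangle=\langle P^*,AA^T\rangle=b_r$.

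Optimality in $P$ means that $\langle P^*,AA^T-s^2I\rangle$ equals the sum of the positive eigenvalues of $AA^T-s^2I$. As $0\preceq P^*\preceq I$, this forces $P^*$ to be the identity on the positive eigenspaces and zero on the negative ones. So $P^*$ commutes with $AA^T$, and a common eigenbasis proves the claim. ■

## VI. OTHER METHODS

### A. Convex relaxation

The convex envelope behind $d_r$ is studied in [2], [3], [4], and saddle-point formulations over projections are developed in [5]. The closest result to ours is [2, Theorem 2], which bounds the rank of $M^*$ by $r$ plus the number of $i>r$ with $\sigma_i(A)=\sigma_r(A)$. Li and Xie [6] bound the rank of extreme points of such relaxations in terms of the number of constraints.

These results yield exactness when the rank bound equals $r$. The best unconditional estimate of $b_r/e_r$ that we know of is the factor $r$, which follows from $e_r\ge\sigma_1^2(N)$.

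### B. Local methods

Alternating projections and alternating least squares (cf. [1], [8]) produce candidates for Problem 1. Combined with $d_r$, they can certify a small gap for a given matrix, but they do not bound it in advance.

### C. Rounding and gap constructions

Gaussian rounding of SDPs for low-rank problems is used in [7], with guarantees for orthogonality constraints. Our rounding keeps all entries non-negative by producing a positive semi-definite factorization in the sense of [12].

Theorem 2 borrows three ideas:

- Quotients of noisy hypercubes serve as gap instances in [13].
- Symmetrized products of graphs appear in the reductions of [10], [14].
- Small-set expansion is linked to the absence of peaked eigenfunctions in [15].

These are combined here with a multiplier $D$ that depends on the candidate $M$ (see Lemma 3). The scaling in Section VIII resembles the Schur complement construction in [9].

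## VII. DISCUSSION

Theorem 1 shows that ties among singular values do limited harm. If $t=o(\sqrt r)$, then $b_r/e_r\to1$. If the tie is only a double singular value, as in the example of [1], then the gap is at most $2\sigma_1(A)\sigma_r(A)$, and one additional rank brings the squared error to at most $4d_r$.

The bound $3\sqrt r$ already holds for the multiplier $D=0$. By Theorem 2, optimizing $D$ cannot improve this order in the worst case. Under the SSEH and P $\ne$ NP, neither can any other estimate of $e_r$ that is computable in polynomial time.

The matrices in the first assertion of Theorem 2 have size at least exponential in $r$, so smaller matrices may obey better bounds. We do not claim that the numerical constants or the dependence on $t$ are optimal.

## VIII. EXAMPLE

We now prove the third assertion of Theorem 2. For $\varepsilon,L>0$ and $r=3$, let
$$N=\begin{pmatrix}L^2K&LB\\LB'&C\end{pmatrix},$$
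where
$$K=\begin{pmatrix}0&1\\1&1\end{pmatrix},\quad B=\begin{pmatrix}\varepsilon&1&1\\0&1&1\end{pmatrix},\quad B'=\begin{pmatrix}1&0\\1&1\end{pmatrix},\quad C=\begin{pmatrix}0&0&0\\0&2&0\end{pmatrix}.$$
For $r>3$, replace $K$ by $\operatorname{blkdiag}(K,I_{r-3})$ and pad $B$ and $B'$ with zeros. In all cases,
$$F:=B'K^{-1}B=\begin{pmatrix}-\varepsilon&0&0\\0&1&1\end{pmatrix},\qquad C-F=\begin{pmatrix}\varepsilon&0&0\\0&1&-1\end{pmatrix}.$$
Thus $\operatorname{rank}(N)=r+1$ and $d_r\ge\sigma_{r+1}^2(N)>0$.

*The dual value is small.* Let $M_\pm$ be $N$ with $C$ replaced by $F+(\pm\sqrt\varepsilon,1)^T(\pm\sqrt\varepsilon,1,-1)$. Both matrices have rank $r$, their average is $N$, and $\|N-M_\pm\|_F^2=3\varepsilon$. For all $D\ge0$,
$$\|N\|_F^2-\|N+D\|_r^2\le\|N-M_\pm\|_F^2-2\langle D,M_\pm\rangle .$$
Averaging over the two signs gives $d_r\le3\varepsilon$.

*The primal value is not.* Fix $\varepsilon$ and suppose that $\liminf_{L\to\infty}p_r<1$. Along a suitable sequence, the optimal $M$ has the blocks $L^2(K+o(1))$, $L(B+o(1))$ and $L(B'+o(1))$, and its last block converges to some $C'\ge0$ with $\|C'-C\|_F<1$.

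The Schur complement of the leading block of $M$ has rank at most one, and so does its limit $Z=C'-F$. The first row of $Z$ is non-negative and non-zero, and the second row is a multiple of it. Therefore $z_{22}z_{23}\ge0$, which yields the contradiction
$$\|C'-C\|_F^2\ge(z_{22}-1)^2+(z_{23}+1)^2\ge1 .$$
Hence $\liminf_{L\to\infty}p_r/d_r\ge1/(3\varepsilon)$, where $\varepsilon$ is arbitrary. ■

## IX. CONCLUSION

The Lagrange dual of non-negative low-rank approximation has been given a guarantee for all non-negative data. It determines the captured squared norm within a factor of order $\sqrt r$, which is sharp, and within a smaller factor when few singular values are tied. It determines the squared error up to a constant factor precisely for $r\le2$. The sharp dependence on the defect and on the matrix size remains open.

## REFERENCES

[1] C. Grussler and A. Rantzer, "On optimal low-rank approximation of non-negative matrices," in *54th IEEE Conference on Decision and Control*, 2015, pp. 5278–5283.

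[2] C. Grussler, A. Rantzer, and P. Giselsson, "Low-rank optimization with convex constraints," *IEEE Transactions on Automatic Control*, vol. 63, 2018, arXiv:1606.01793.

[3] F. Andersson, M. Carlsson, and C. Olsson, "Convex envelopes for fixed rank approximation," arXiv:1608.07731.

[4] V. Larsson and C. Olsson, "Convex low rank approximation," *International Journal of Computer Vision*, vol. 120, 2016.

[5] D. Bertsimas, R. Cory-Wright, and J. Pauphilet, "Mixed-projection conic optimization: A new paradigm for modeling rank constraints," arXiv:2009.10395.

[6] Y. Li and W. Xie, "On the partial convexification of the low-rank spectral optimization: Rank bounds and algorithms," Optimization Online, 2023.

[7] R. Cory-Wright and J. Pauphilet, "Improved approximation algorithms for low-rank problems using semidefinite optimization," Optimization Online, 2025.

[8] G.-J. Song and M. K. Ng, "Nonnegative low rank matrix approximation for nonnegative matrices," arXiv:1912.06836.

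[9] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874.

[10] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," in *STOC*, 2010.

[11] B. Barak and D. Steurer, "Sum-of-squares proofs and the quest toward optimal algorithms," arXiv:1404.5236.

[12] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, vol. 38, 2013.

[13] S. Khot and N. K. Vishnoi, "The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$," *Journal of the ACM*, vol. 62, 2015.

[14] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems," in *IEEE Conference on Computational Complexity*, 2012.

[15] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *STOC*, 2012.

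[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[18] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

## X. APPENDIX

### A. Probability

*Proposition 2 (Bonami, cf. [16, Section 9.1]):* If $f$ is a polynomial of degree at most two in independent uniform signs, then $\mathbb Ef^4\le81(\mathbb Ef^2)^2$.

Let $\psi(z):=z^2\min\{1,|z|\}$. The following is a consequence of the central limit theorem.

*Proposition 3:* For all $r$ and $\varepsilon>0$ there is an $\eta_0>0$ with the following property. Let $\ell=\sum_j\xi_j$ be a finite sum of independent centered random vectors of dimension at most $r$. Suppose that $\ell$ has identity covariance and $\sum_j\mathbb E\psi(\|\xi_j\|)\le\eta_0$. Then two copies $\ell,\ell'$ can be coupled such that $\mathbb E\|\ell+\ell'\|^2\le\varepsilon^2$.

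*Proof:* Otherwise there is a sequence of counterexamples of fixed dimension with $\eta_0\to0$. It fulfils Lindeberg's condition, since $z^2\le\psi(z)/u$ for $z>u$ and $u\in(0,1]$. So both $\ell$ and $-\ell$ converge weakly to the standard normal law [17, Proposition 2.27].

Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance [18, Theorem 6.9]. The distance between the laws of $\ell$ and $-\ell$ therefore tends to zero, a contradiction. ■

### B. Proof of Theorem 1

The lower bounds $e_r\le b_r$ and $d_r\le p_r$ are part of Proposition 1.

**The factor $3\sqrt r$.** Let $w:=\|N\|_r^2\ge b_r$. For $r\le9$, we have $e_r\ge\sigma_1^2(N)\ge w/r\ge w/(3\sqrt r)$. Now let $r>9$ and $k:=\lfloor\sqrt r\rfloor\ge3$.

Apply Lemma 1 to a rank-$r$ truncated SVD $Z$ of $N$, padding $x_i,y_j$ to length $r$. Then
$$\langle N,Z\rangle=\|Z\|_F^2=w,\qquad\|a\|^2\|c\|^2=\|Z\|_{1*}^2\le rw.$$
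Let $G\in\mathbb C^{k\times r}$ have independent standard complex Gaussian entries, and define $M$ by
$$m_{ij}:=\frac{|(Gx_i)^HGy_j|^2}{a_ic_j},$$
with $m_{ij}:=0$ if $a_ic_j=0$. Clearly $M\ge0$. Moreover, $m_{ij}$ is the trace inner product of the Hermitian matrices $Gx_i(Gx_i)^H/a_i$ and $Gy_j(Gy_j)^H/c_j$. These lie in a real space of dimension $k^2$, so $\operatorname{rank}(M)\le k^2\le r$.

With $\theta:=z_{ij}/(a_ic_j)\in[-1,1]$, the variable $(Gx_i)^HGy_j/(a_ic_j)$ is distributed as $\theta Q+\sqrt{(1-\theta^2)Q}\,\xi$. Here $\xi$ is standard complex Gaussian, and $Q$ is an independent Gamma variable with $\mathbb EQ^l=k(k+1)\cdots(k+l-1)$. Hence
$$\mathbb Em_{ij}=a_ic_j(k+k^2\theta^2)\ge2k^{3/2}|z_{ij}|$$
and
$$\begin{aligned}\mathbb Em_{ij}^2&=a_i^2c_j^2\,\mathbb E\left[\theta^4Q^4+4\theta^2(1-\theta^2)Q^3+2(1-\theta^2)^2Q^2\right]\\&=a_i^2c_j^2\,k(k+1)\left[2+4(k+1)\theta^2+k(k+1)\theta^4\right]\\&\le k(k+1)\left[2a_i^2c_j^2+(k+1)(k+4)z_{ij}^2\right].\end{aligned}$$
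Since $N\ge0$, it follows that $\mathbb E\langle N,M\rangle\ge2k^{3/2}w$. Further, $\mathbb E\|M\|_F^2\le k(k+1)[2r+(k+1)(k+4)]w$. By (2) and $r\le(k+1)\sqrt r$,
$$\frac w{e_r}\le\frac{(k+1)^2}{4k^2}\,(2\sqrt r+k+4).$$
This is at most $\frac49(3\sqrt r+4)\le3\sqrt r$, and it is $(\frac34+o(1))\sqrt r$ as $r\to\infty$.

**The bounds involving $t$.** We use the notation of Lemma 2. If $t=0$ or $s=0$, then $\operatorname{rank}(M^*)\le r$ and $\|M^*\|_F^2=b_r$. So $\|N-M^*\|_F^2=d_r$ and all claims follow. From now on, let $t\ge1$ and $s>0$.

Write $M^*=M_0+Z$ with
$$M_0:=\sum_{i\le r-t}\sigma_i(A)u_iv_i^T,\qquad Z:=s\sum_{i>r-t}\pi_iu_iv_i^T.$$
Then $\|M_0\|_F^2=b_r-ts^2$ and $\|Z\|_{1*}=ts$. With $a,c$ from Lemma 1 for this $Z$, the matrix $M:=M_0+ac^T$ has rank at most $r-t+1\le r$ and fulfils $M\ge M^*\ge0$. Therefore $\langle N,M\rangle\ge b_r$, while
$$\|M\|_F^2\le b_r+\gamma,\qquad\gamma:=2t\sigma_1(A)s+t(t-1)s^2.$$
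Thus $\|N-M\|_F^2\le d_r+\gamma$, which is the second assertion.

By (2), $b_r/e_r\le1+\gamma/b_r$. As $\sigma_1^2(A)\le b_r$ and $s^2\le b_r/r$, this is at most $(1+t/\sqrt r)^2$, which completes the first assertion.

**One additional rank.** Set
$$R:=b_r-\|M^*\|_F^2=s^2\sum_i\pi_i(1-\pi_i),$$
so that $d_r=\|N-M^*\|_F^2+R$. By the triangle and Cauchy-Schwarz inequalities,
$$\|M^*-M\|_F^2\le\lambda R\quad\Longrightarrow\quad\|N-M\|_F^2\le(1+\lambda)d_r.\tag{3}$$
Let $E$ be the sum of the terms with index larger than $r$ in an SVD of $M^*$, and put
$$\omega:=\sigma_r(M^*)=s\pi_r,\qquad\tau:=\|E\|_{1*}=s\sum_{i>r}\pi_i,\qquad\phi:=\|E\|_F^2.$$
Then $\|E\|_1\le\min\{\omega,\tau\}$ and $\phi\le\min\{\omega\tau,\tau^2\}$.

The sum $\sum_{i\le r}(1-\pi_i)=\tau/s$ has $t$ non-zero terms, each at most $1-\pi_r$. Hence $s\ge\omega+\tau/t$. Splitting the sum in $R$ at $i=r$ gives
$$R\ge\omega\tau+s\tau-\phi\ge2\omega\tau+\tau^2/t-\phi\ge\omega\tau+\tau^2/t.\tag{4}$$
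Now let $a,c$ be given by Lemma 1 for $E$. The matrix $M:=M^*-E+ac^T$ is non-negative, has rank at most $r+1$, and fulfils
$$\|M^*-M\|_F^2\le\tau^2+2\omega\tau+\phi\le(t+2)R.$$
The third assertion follows from (3).

**Rank two.** Choose the SVD such that $M^*=M_1+xy^T+E$, where $M_1\ge0$ has rank one, $\|x\|^2=\|y\|^2=\omega$, $x^TE=0$ and $Ey=0$. Since $t\le2$, by (3) and (4) it suffices to find a feasible $M$ with
$$\|M^*-M\|_F^2\le4\omega\tau+\tau^2-2\phi.\tag{5}$$
If $\tau\ge2\omega/3$, take $M=M_1$. The left side of (5) is then $\omega^2+\phi$, and (5) follows from $\omega^2\le2\omega\tau$ and $3\phi\le2\omega\tau+\tau^2$.

If $\tau<2\omega/3$, take $M=M_1+\hat x\hat y^T$, where $a,c$ belong to $E$ as before and
$$\hat x_i:=\operatorname{sign}(x_i)\sqrt{\max\{x_i^2-a_i^2,0\}},\qquad\hat y_j:=\operatorname{sign}(y_j)\sqrt{\max\{y_j^2-c_j^2,0\}}.$$
Suppose $\hat x_i\hat y_j<0$. Then $|x_i|>a_i$, $|y_j|>c_j$ and $x_iy_j<0$. Aczél's inequality $(x_i^2-a_i^2)(y_j^2-c_j^2)\le(|x_iy_j|-a_ic_j)^2$, together with $M^*\ge0$ and $E\le ac^T$, gives
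$$|\hat x_i\hat y_j|\le|x_iy_j|-a_ic_j\le(M_1)_{ij}.$$
So $M\ge0$.

Further, $x^T\hat x\ge\|\hat x\|^2\ge\omega-\tau$ and $\|x-\hat x\|^2\le\tau$, and likewise for $y$. Consequently,
$$\begin{aligned}\|M^*-M\|_F^2&=\|xy^T-\hat x\hat y^T\|_F^2-2(x-\hat x)^TE(y-\hat y)+\phi\\&\le\omega^2-(\omega-\tau)^2+2\tau^2+\phi=2\omega\tau+\tau^2+\phi.\end{aligned}$$
As $3\phi\le3\tau^2\le2\omega\tau$, this proves (5). ■

### C. Proof of Theorem 2

Let $r\ge3$ and $\rho:=(r-1)^{-1/4}<1$. Vectors indexed by a finite set are viewed as functions under the uniform distribution, with inner product $(f,g):=\mathbb Efg$. This normalization does not affect transposes or matrix norms. On any such set, $J$ denotes the orthogonal projection onto the constants.

Both remaining assertions use the same construction. Let $T$ be symmetric and doubly stochastic on a finite set $X$, with $\|T-J\|_1\le\rho$. Let $W$ be spanned by the eigenvectors of $T-J$ whose eigenvalues exceed $\rho^2$ in modulus.

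Given $h,k\ge1$, let $\Omega:=X^{h\times k}$, with points $x=(x_{ij})$. Let $\Pi$ be the orthogonal projection that averages a function over all permutations of the entries within each row of $x$. It commutes with the Kronecker power $T^{\otimes hk}$, so
$$N:=\Pi\,T^{\otimes hk}\tag{6}$$
is symmetric and doubly stochastic. For $f$ on $X$ with mean zero, define $f^{(i)}(x):=k^{-1/2}\sum_jf(x_{ij})$. Finally, let
$$\mathscr L:=\operatorname{span}\{f^{(i)}:f\in W,\ i\le h\}.$$

*Lemma 3:* For every $\varepsilon>0$ there is an $\eta\in(0,1]$, depending only on $r$ and $\varepsilon$, such that the following holds. If
$$\mathbb E\left[f^2\min\{1,|f|/\sqrt k\}\right]\le\eta\quad\text{for all }f\in W\text{ with }\mathbb Ef^2=1,\tag{7}$$
then the matrix (6) fulfils $\sqrt{e_r}\le\sqrt8+\varepsilon$.

*Proof:* Take an orthonormal eigenbasis of $T$ that contains the constant function. Let $H_l$ be spanned by the products of basis functions with exactly $l$ non-constant factors. These spaces are orthogonal and invariant under $\Pi$ and $T^{\otimes hk}$.

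For $l\ge2$, the norm of $N$ on $H_l$ is at most $\rho^2$. On $H_1$, the range of $\Pi$ is spanned by the $f^{(i)}$, and $Nf^{(i)}=(Tf)^{(i)}$. Therefore
$$N=J+B_1+B_2,\qquad\|B_1\|_1\le\rho,\qquad\|B_2\|_1\le\rho^2,\tag{8}$$
where $B_1$ has range $\mathscr L$ and $JB_2=B_2J=0$.

Let $M$ be feasible in (1), and let $P$ be the orthogonal projection onto the range of $B_1M$. This range has an orthonormal basis $\ell_1,\dots,\ell_{r'}\in\mathscr L$ with $r'\le r$. (If $r'=0$, take $\Phi=I$ below.) Write $\ell_l=\sum_i\alpha_{li}f_{li}^{(i)}$ with unit functions $f_{li}\in W$ and $\sum_i\alpha_{li}^2=1$.

The vector $\ell=(\ell_l)_l$ has identity covariance and is the sum of the independent centered vectors
$$\xi_{ij}:=\left(\alpha_{li}f_{li}(x_{ij})/\sqrt k\right)_l .$$
By (7), $\sum_{i,j}\mathbb E\psi((\xi_{ij})_l)\le\eta$ for each $l$. Since $\psi(\|\xi\|)\le r^{3/2}\sum_l\psi(\xi_l)$, Proposition 3 applies if $r^{5/2}\eta\le\eta_0$.

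Given the resulting coupling, draw $x$ and $x'$ uniformly from the corresponding level sets of $\ell$. Then both are uniform on $\Omega$, and $\mathbb E\|\ell(x)+\ell(x')\|^2\le\varepsilon^2$. The transition matrix $\Phi$ from $x$ to $x'$ is doubly stochastic, and by Jensen's inequality
$$\|(I+\Phi)P\|_F^2=\sum_l\mathbb E(\ell_l+\Phi\ell_l)^2\le\varepsilon^2.$$
Because $\Phi NM\ge0$,
$$\langle N,M\rangle\le\operatorname{trace}((I+\Phi)NM)=\operatorname{trace}(CM)+\operatorname{trace}((I+\Phi)PB_1M),$$
where $C:=2J+(I+\Phi)B_2$. The last trace is at most $\varepsilon\rho\le\varepsilon$.

The matrix $(I+\Phi)B_2$ is annihilated by $J$ from both sides and has spectral norm at most $2\rho^2$. Hence $\|C\|_r^2\le4+4(r-1)\rho^4=8$, and $\operatorname{trace}(CM)\le\sqrt8$. The claim follows from (1). ■

**First assertion.** Since $1+\sqrt{r-1}>\sqrt r$, we can choose $\varepsilon$ with
$$(\sqrt8+\varepsilon)^2\le8(1+\sqrt{r-1})/\sqrt r.$$
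With $\eta$ from Lemma 3, let $h=1$, $k\ge81/\eta^2$, $q:=rk+1$ and $X:=\{\pm1\}^q$.

Let $T$ be the transition matrix that multiplies each coordinate by an independent sign of mean $\sqrt\rho$, and then all coordinates by one common uniform sign. A multilinear monomial of degree $l$ is an eigenfunction, with eigenvalue $\rho^{l/2}$ for even $l$ and $0$ for odd $l$. Thus $W$ is spanned by the $\binom q2$ multilinear monomials of degree two, and $N$ acts on $\mathscr L$ as multiplication by $\rho$.

By Proposition 2 and Cauchy-Schwarz, $\mathbb E|f|^3\le9$ for all unit $f\in W$. So (7) holds, and $e_r\le(\sqrt8+\varepsilon)^2$.

It remains to compute $b_r$. For $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_k)$ in $\Omega$, the orthogonal projection onto $\mathscr L$ has the entry
$$(P_{\mathscr L})_{xy}=\frac1{2k|\Omega|}\sum_{j,l=1}^k\left((x_j^Ty_l)^2-q\right)\ge-\frac{kq}{2|\Omega|}.$$
Let $P:=J+(r-1)\binom q2^{-1}P_{\mathscr L}\in\mathscr F_r$. The entries of $|\Omega|\,PN$ are at least $1-\rho(r-1)k/(q-1)\ge0$. For every $D\ge0$ we obtain
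$$\|N+D\|_r^2\ge\langle P,N^2\rangle+2\langle PN,D\rangle\ge1+(r-1)\rho^2=1+\sqrt{r-1}.$$
By (8), the right side equals $\|N\|_r^2$. Hence $b_r=\|N\|_r^2=1+\sqrt{r-1}\ge\frac18\sqrt r\,e_r$. ■

**Second assertion.** Let $r\ge81$. Choose $\varepsilon$ with $(\sqrt8+\varepsilon)^2\le8.1$, take $\eta$ from Lemma 3, and set
$$\alpha:=\eta/4,\qquad L:=\lceil2r(\alpha^{-2}+\alpha^{-4}\rho^{-2})\rceil\ge r.$$
Choose $\zeta\le0.01$ so small that $4L\zeta<1$ and $4\rho^{-2}\sqrt{8L\zeta}\le\eta/2$. Let $\delta$ be given by the SSEH.

Consider a regular graph on $X$ with normalized adjacency matrix $G$, and write $\mu(V):=|V|/|X|$. Graphs of bounded size are irrelevant, so let $\delta|X|\ge2$. In the No-case,
$$(1_V,G1_V)\le4L\zeta\,\mu(V)\quad\text{whenever }\mu(V)\le L\delta.\tag{9}$$
To see this, split $V$ into $4L$ possibly empty parts of measure at most $\delta/2$. Each union $V'$ of two parts fulfils $(1_{V'},G1_{V'})\le\zeta\mu(V')$, and summing over all pairs gives (9).

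If $L\delta\ge1$, then (9) with $V=X$ rules out the No-case and the decision problem is trivial. So we may assume $r\delta<1$. Define $N$ by (6) with
$$T:=(1-\rho)J+\rho G,\qquad h:=r,\qquad k:=\lfloor1/(r\delta)\rfloor\ge1/(2r\delta).$$
Since $h$ and $k$ are constants, $N$ has polynomial size.

*No-case.* The space $W$ is spanned by eigenvectors of $G$ whose eigenvalues exceed $\rho$ in modulus. So every unit $f\in W$ can be written as $f=Gg$ with $\mathbb Eg^2\le\rho^{-2}$. Let
$$U:=\{|f|>\alpha\sqrt k\},\qquad U':=\{|g|>\alpha^2\sqrt k\},\qquad w:=|f|1_U+|g|1_{U'}.$$
Then $\mathbb Ew^2\le4\rho^{-2}$, and $\mu(U\cup U')\le L\delta$ by Chebyshev's inequality.

For a uniformly random edge $(x,y)$, integrating (9) over the level sets of $w^2$ gives
$$\mathbb E\min\{w(x),w(y)\}^2\le4L\zeta\,\mathbb Ew^2.$$
Also $\mathbb E\max\{w(x),w(y)\}^2\le2\,\mathbb Ew^2$. By Cauchy-Schwarz,
$$(w,Gw)\le\sqrt{8L\zeta}\,\mathbb Ew^2\le\eta/2.$$
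Splitting $g$ along $U'$ yields
$$\mathbb Ef^21_U=(f1_U,Gg)\le(w,Gw)+\alpha^2\sqrt k\,\mathbb E|f|1_U\le\eta/2+\alpha.$$
The left side of (7) is at most $\alpha+\mathbb Ef^21_U\le\eta$. Thus $e_r\le8.1$ by Lemma 3.

*Yes-case.* Let $\mu(S)=\delta$ and $(1_S,G1_S)\ge(1-\zeta)\delta$. Put $\nu:=k\delta\in[\delta,1/r]$ and $g_i(x):=\sum_j1_S(x_{ij})$ for $i\le r$. With $f=1_S-\delta$ we have $g_i=\nu+\sqrt kf^{(i)}$, and therefore
$$(g_i,Ng_i)=\nu^2+k\rho(f,Gf)\ge\nu^2+\rho\nu(1-\zeta-\delta)\ge\rho\nu(1-\zeta).$$
Moreover, $(g_i,g_i)\le\nu+\nu^2$, and $(g_i,g_l)=\nu^2$ for $i\ne l$.

The matrix $M:=|\Omega|^{-1}\sum_ig_ig_i^T$ is non-negative and has rank at most $r$. It fulfils
$$\langle N,M\rangle\ge r\rho\nu(1-\zeta),\qquad\|M\|_F^2=\sum_{i,l}(g_i,g_l)^2\le r\nu^2(1+3/r).$$
Since $r\rho^2\ge\sqrt r$, (2) gives
$$e_r\ge\frac{(1-\zeta)^2}{1+3/r}\sqrt r\ge0.945\sqrt r .$$

Finally, $\sqrt{e_r}$ is $1$-Lipschitz in $N$ by (1). We can thus round $N$ to a non-negative rational matrix in polynomial time such that the two cases give $e_r\le8.2$ and $e_r\ge0.94\sqrt r$, respectively. The quotient of these values exceeds $\sqrt r/9$. ■
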